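\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\rset}{\mathbf{R}}
\newcommand{\zset}{\mathbf{Z}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title[Weak and strong existence of stationary solutions]%
{Stationary Solutions of the Randomly Forced Hamilton--Jacobi Equation
in an Unbounded Domain: Weak and Strong Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $\partial S/\partial t+|\nabla S|^\alpha/\alpha+U(x,t)=0$,
$\alpha>1$, in $\rset^d$. The random potential $U$ is stationary in time, and is
bounded and Lipschitz in $x$ with nonrandom constants. Without assuming mixing,
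periodicity or spatial homogeneity, we prove that global solutions exist almost
surely, and that a stationary one exists on an extension of the probability space.
For $d=1$ it can be chosen as a function of the past of the potential. The same
holds in every dimension for ergodic potentials whose minimizers spend a positive
fraction of time in a bounded set. For $\alpha=2$ and every $d\ge2$ the extension
cannot be avoided in general. We construct a potential $V(x)+F(x)a(t)$, where the
process $a$ has finite range of dependence, for which no stationary solution is a
function of the forcing. In this example the terminal velocities of minimizers at
each point are bounded uniformly in the length of the time interval.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the existence of global solutions of the Hamilton--Jacobi
equation in $\rset^d$ with a bounded random potential. We show that stationarity
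in time is enough for such solutions to exist. Whether the forcing alone can
single out one of them is a separate question, and its answer depends on the
dimension.

\subsection{}
Let $\alpha,\beta>1$ and $\alpha^{-1}+\beta^{-1}=1$. The equation is
\begin{equation}\label{HJ}
  \frac{\partial S}{\partial t}+\frac1\alpha|\nabla S|^\alpha+U(x,t)=0,
  \qquad x\in\rset^d,\ t\in\rset .
\end{equation}
For $\alpha=2$ the field $\nabla S$ solves the inviscid Burgers equation with
force $-\nabla U$. The potential is measurable and satisfies
\begin{equation}\label{bound}
  0\le U(x,t)\le C,\qquad |U(x,t)-U(y,t)|\le C|x-y|.
\end{equation}
The action of an absolutely continuous curve is
\[
  A_{s,t}[\gamma]=\int_s^t\Bigl(\frac1\beta|\dot\gamma(\tau)|^\beta
  -U(\gamma(\tau),\tau)\Bigr)d\tau ,
\]
and $A_{s,t}(y,x)$ is its minimum over curves from $y$ to $x$. Minimizers exist by
the direct method. Taking the first variation shows that along a minimizer
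\begin{equation}\label{mom}
  \text{the momentum $|\dot\gamma|^{\beta-2}\dot\gamma$ is $C$-Lipschitz in time.}
\end{equation}
We write $\gamma^x_{s,t}$ for a minimizer on $[s,t]$ with endpoint $x$ and free
initial point.

A continuous function $S(x,t)$ is \emph{dominated} if
\begin{equation}\label{dom}
  S(\gamma(t),t)-S(\gamma(s),s)\le A_{s,t}[\gamma]
\end{equation}
for all curves and all $s<t$. A curve is \emph{calibrated} if \eqref{dom} is an
equality on all its subintervals. A \emph{global solution} is a dominated function
on $\rset^d\times\rset$ such that every point $(x,t)$ is the endpoint of a
calibrated curve defined on $(-\infty,t]$. These curves are one-sided minimizers.
Equivalently, $S$ is continuous and satisfies the Lax--Ole\u{\i}nik formula
\[
  S(x,t)=\min_y\bigl(S(y,s)+A_{s,t}(y,x)\bigr),\qquad s<t.
\]

Let $\Omega$ be the set of potentials satisfying \eqref{bound}, where potentials
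that agree for almost all $t$ are identified. Locally uniform convergence of
$\int_0^tU(x,\tau)\,d\tau$ makes $\Omega$ a compact metrizable space.
Approximating curves by step functions, one sees that
$\int_s^tU(\gamma(\tau),\tau)\,d\tau$ is jointly continuous in $U$ and
$\gamma\in C[s,t]$. Let $\cX$ be the space of continuous functions on
$\rset^d\times\rset$ modulo additive constants, with locally uniform convergence.
The shift $t\mapsto t+h$ acts on both spaces and is denoted by $\theta^h$.

A \emph{stationary potential} is a shift-invariant probability measure $\PP$ on
$\Omega$. A \emph{stationary solution} is a shift-invariant probability measure
$\mu$ on $\Omega\times\cX$, with first marginal $\PP$, under which $S$ is almost
surely a global solution for $U$. Let $\mu_U$ be the conditional law of $S$ given
$U$, and let $\cF_0$ be generated by the restriction of $U$ to $t\le0$. The
solution is \emph{causal} if the law of $S|_{t\le0}$ under $\mu_U$ is
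$\cF_0$-measurable. It is \emph{strong} if $\mu_U$ is almost surely a point mass,
that is, if $S$ is a function of $U$.

\subsection{}
On compact manifolds, for nondegenerate white or kicked forcing, strong stationary
solutions were constructed in \cite{EKMS,IK}. They are obtained by letting the
initial time tend to $-\infty$. Khanin, Khmelev and Sobolevski\u{\i} \cite{KKS}
found an obstacle to this procedure in $\rset^d$: under \eqref{bound} the velocity
$\dot\gamma^x_{-T,0}(0)$ can be of order $(\log T)^{2/\beta}$. They considered
random potentials $\sum_{j\le N}U_j(x)a_j(t)$, with arbitrary bounded profiles of
bounded gradient and with bounded stationary amplitudes whose correlations decay
exponentially. They conjectured that the velocity is then almost surely bounded in
$T$. The purpose of the conjecture was to obtain global solutions with probability
one.

Existence results in noncompact space have relied on spatial structure. Localized
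forcing is treated in \cite{HK,B13}, and spatially homogeneous Poisson and kicked
forcing on the line in \cite{BCK,B16}. For the viscous equation with homogeneous
forcing and $d\le3$, invariant measures are constructed in \cite{DGR,D}. For
homogeneous media, Busemann functions and correctors are obtained on an extended
probability space, as weak limits, in \cite{DH,CS,GJR}. Removing the extension is
the problem of strong existence; see \cite{JRS} for the planar corner growth
model. Strong existence is part of the one force--one solution principle, which
Bakhtin and Khanin \cite{BK} conjecture in every dimension for homogeneous forcing
with rapidly decaying correlations.

Here we assume no spatial structure, as in \cite{KKS}. We prove their velocity
bound in the mean, for all stationary potentials, and deduce the existence of
global solutions from it. We neither prove nor use the almost sure bound. We also
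show that this bound, even with a nonrandom constant, gives neither convergence as
$T\to\infty$ nor a strong solution.

\subsection{}
The results are as follows.

\begin{thm}\label{weak}
Let $d\ge1$, $\alpha>1$, and let $\PP$ be any stationary potential satisfying
\eqref{bound}. For all $x$ and all $s<t$,
\begin{equation}\label{mean}
  \EE\max|\dot\gamma^x_{s,t}(t)|^\beta\le\alpha C,
\end{equation}
where the maximum is over all minimizers. There is a causal stationary solution,
and the terminal velocities of its calibrated curves at each point $(x,t)$ obey
the same bound. In particular, with probability one, \eqref{HJ} has a global
solution and every point is the endpoint of a one-sided minimizer.
\end{thm}

\begin{thm}\label{strong}
In the setting of Theorem~\ref{weak}, a strong causal stationary solution exists
in each of the following cases:
\begin{itemize}
\item[(i)] $d=1$;
\item[(ii)] $\PP$ is ergodic and, for some $R$ and some measurable choice of
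minimizers,
\[
  \limsup_{T\to\infty}\frac1T\int_{-T}^0
  \PP\bigl\{|\gamma^0_{-T,0}(t)|\le R\bigr\}\,dt>0;
\]
\item[(iii)] $\PP$ is ergodic and $U$ is almost surely $\zset^d$-periodic in $x$.
\end{itemize}
\end{thm}

No nondegeneracy of the forcing is required. For ergodic potentials, strong
existence can therefore fail only if $d\ge2$ and minimizers escape to infinity.
The next theorem shows that it then can fail, even with a single random mode.

\begin{thm}\label{example}
Let $\alpha=2$ and $d\ge2$. There are functions $V,F\in C^\infty(\rset^d)$, with
all derivatives bounded and with $V,F\to0$ at infinity, that have the following
property. Let $(a(t),G(\cdot,t))$ be a measurable stationary process whose
restrictions to $t\le0$ and to $t\ge1$ are independent. Suppose that $G$ is $C^1$
in $x$ and that
\begin{gather*}
  |a|\le1,\qquad \EE a(0)=0,\qquad \sigma^2\equiv\int_\rset\EE a(0)a(t)\,dt>0,\\
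  |G(x,t)|+|\nabla G(x,t)|\le\tfrac14(1+|x|)^{-2}.
\end{gather*}
Then, for the potential $U(x,t)=V(x)+F(x)a(t)+G(x,t)$:
\begin{itemize}
\item[(a)] $|\dot\gamma^x_{s,t}(t)|\le K(x)$ whenever $t-s\ge1$, with a nonrandom
constant $K(x)$;
\item[(b)] there is no strong stationary solution, causal or not;
\item[(c)] for no nonrandom Lipschitz function $S_0$ do the solutions with initial
condition $S_0$ at time $s$ converge in probability in $\cX$ as $s\to-\infty$.
\end{itemize}
\end{thm}

Here $U+3$ satisfies \eqref{bound} for some $C$, so Theorem~\ref{weak} applies.
One may take $G=0$ and $a(t)=\sin(\mathsf B_t-\mathsf B_{t-1})$, where $\mathsf B$
is a Brownian motion. Up to a function of time, this potential is in the class
proposed in \cite{KKS}. The term $G$ is allowed in order to show that the effect
survives the addition of noise acting at every point. Statement (b) places no
growth or moment condition on solutions.

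Sections \ref{s:weak}, \ref{s:strong} and~\ref{s:example} contain the proofs of
the three theorems, in this order. Section~\ref{s:end} lists some remaining
questions. A technical estimate for one-sided minimizers is proved in the
Appendix. The letter $K$ denotes constants that may change from line to line.

\section{Proof of the existence of stationary solutions}\label{s:weak}

The idea is that, by stationarity, observing a solution slightly later has the
same mean effect as starting it slightly earlier. The first operation measures the
kinetic energy at the endpoint. The second changes the action at a rate of at
most $C$. Control of the mean Hamiltonian through the growth of $S$ is also the
source of tightness in \cite{DGR,D}.

Put $Q_R=\{|x|\le R,\ |t|\le R\}$. We call $S$ a \emph{solution in $Q_R$} if
\eqref{dom} holds for curves in $Q_R$, and every point of $Q_R$ is reached by a
calibrated curve in $Q_R$ that starts on $\{|x|=R\}\cup\{t=-R\}$. Such a function
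is a solution in every smaller cylinder. It is nonincreasing in $t$, since
$U\ge0$. Define
\[
  D_R(S)=S(0,-R)-S(0,R)\ge0 .
\]

\begin{lm}\label{l:lip}
Let $S$ be a solution in $Q_{R+3}$. Its oscillation on $Q_{R+2}$ is at most
$D_{R+3}(S)+2(R+2)^\beta$. The terminal speeds of the above calibrated curves at
points of $Q_{R+1}$, and the Lipschitz constant of $S$ on $Q_R$, are bounded by an
increasing function of $D_{R+3}(S)$ that depends only on $R$, $C$ and $\beta$.
\end{lm}

\begin{proof}
Applying \eqref{dom} to straight segments, we get on $Q_{R+2}$
\[
  S(0,R+3)-(R+2)^\beta\le S\le S(0,-R-3)+(R+2)^\beta .
\]
Let a calibrated curve $\gamma$ arrive at $(x,t)\in Q_{R+1}$ with a large speed
$v$. By \eqref{mom}, during the last $1/(2v)$ units of time its speed lies in
$[v/2,2v]$, so it stays in $Q_{R+2}$. Its action over this time is at least
$((v/2)^\beta/\beta-C)/(2v)$, and at most the oscillation of $S$. This bounds $v$.

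Hence the speed of $\gamma$ is at most some $M$ on an interval $[t-h_0,t]$, with
$M$ and $h_0$ controlled in the same way. Let $(x,t),(x',t')\in Q_R$ be at
distance $h\le h_0/2$. Joining $(\gamma(t-2h),t-2h)$ to $(x',t')$ by a segment
gives $S(x',t')\le S(x,t)+2Ch+(2M+1)^\beta h$.
\end{proof}

\begin{lm}\label{l:closed}
Let $S_k$ be a solution in $Q_{R_k}$ for $U_k$, where $R_k\to\infty$, and let
$(U_k,S_k)\to(U,S)$ in $\Omega\times\cX$. Then $S$ is a global solution for $U$.
\end{lm}

\begin{proof}
Inequality \eqref{dom} passes to the limit. Consider calibrated curves of $S_k$
whose positions at a fixed time are bounded. By Lemma~\ref{l:lip} their velocities
at that time are bounded. By \eqref{mom} they extend back over time intervals of
length tending to infinity, and are precompact in $C^1$ on compact intervals.
Every limit curve is calibrated for $S$.
\end{proof}

We use the Krylov--Bogolyubov argument in the following form. Put
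$I_T=[-T+\sqrt T,-\sqrt T]$.

\begin{lm}\label{l:KB}
Let $T_k,R_k\to\infty$. Let $S_k^s[U]\in\cX$ be measurable in $(s,U)$, with
$\theta^hS_k^s[U]=S_k^{s-h}[\theta^hU]$. For $s\in I_{T_k}$, suppose that
$S_k^s[U]$ is a solution in $Q_{R_k}$ whose restriction to $t\le0$ is
$\cF_0$-measurable. Choose $s$ uniformly in $I_{T_k}$, independently of $U$, and
let $\mu_k$ be the law of $(U,S_k^s[U])$. If
\begin{equation}\label{drop}
  \limsup_{k\to\infty}\int D_R\,d\mu_k\le2CR\quad\text{for all $R$,}
\end{equation}
then $(\mu_k)$ is tight, and every limit $\mu$ is a causal stationary solution
with $\int D_R\,d\mu\le2CR$.
\end{lm}

\begin{proof}
Tightness follows from \eqref{drop}, Lemma~\ref{l:lip} and the Arzel\`a--Ascoli
theorem. For each $R$, the limit is carried by the closure of the set of pairs
$(U,S)$ such that $S$ is a solution in $Q_R$. By Lemma~\ref{l:closed} it is
carried by global solutions. A fixed shift changes $\mu_k$ by $O(1/T_k)$ in total
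variation, so $\mu$ is invariant. The bound on $D_R$ follows from Fatou's lemma.

Let $\Psi$ be a bounded continuous function of $S|_{t\le0}$, and let $g(U)$ be
bounded and measurable with $\EE(g\mid\cF_0)=0$. Then $\int g\Psi\,d\mu_k=0$. This
passes to the limit, because the first marginal is fixed and $g$ can be
approximated in $L^1(\PP)$ by continuous functions. Thus $\mu$ is causal.
\end{proof}

\begin{lm}\label{l:energy}
Let $S$ satisfy \eqref{dom} near $(x,t)$, and let a calibrated curve $\gamma$
arrive at $(x,t)$ with speed $v$. Then
\[
  \frac{v^\beta}\alpha\le\liminf_{h\downarrow0}\frac{S(x,t)-S(x,t+h)}h .
\]
\end{lm}

\begin{proof}
Fix $N>0$, and put $y=\gamma(t-Nh)$ and $J=\int_{t-Nh}^tU(x,\tau)\,d\tau$.
Calibration, domination along a segment, and \eqref{bound} give
\begin{align*}
  S(x,t)-S(y,t-Nh)&=Nh\,v^\beta/\beta-J+o(h),\\
  S(x,t+h)-S(y,t-Nh)&\le N^\beta(N+1)^{1-\beta}h\,v^\beta/\beta-J+o(h).
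\end{align*}
Subtract, divide by $h$, and let $h\to0$. As $N\to\infty$ we have
$N-N^\beta(N+1)^{1-\beta}\to\beta-1=\beta/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
Put $S^s(x,t)=\min_yA_{s,t}(y,x)$ for $t>s$, and $S^s=0$ for $t\le s$. The curves
$\gamma^x_{s,t}$ are calibrated for $S^s$. For $h>0$ we have
$S^{s-h}(\cdot,s)\ge-Ch$, and hence $S^{s-h}\ge S^s-Ch$ at all later times. By
stationarity, for $t>s$,
\begin{equation}\label{key}
  \EE\bigl(S^s(x,t)-S^s(x,t+h)\bigr)=\EE\bigl(S^s(x,t)-S^{s-h}(x,t)\bigr)\le Ch .
\end{equation}
The difference on the left is nonnegative, so Lemma~\ref{l:energy} and Fatou's
lemma give \eqref{mean}. The maximum in \eqref{mean} is measurable, being upper
semicontinuous in $U$.

Inequality \eqref{key} also gives \eqref{drop} for $S^s_k=S^s$ and any
$T_k\to\infty$. Lemma~\ref{l:KB} yields a causal stationary solution. For it, by
\eqref{dom},
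\[
  0\le S(x,-R)-S(x,R)\le D_{R+1}(S)+2|x|^\beta .
\]
The mean of $S(x,t)-S(x,t+h)$ is linear in $h$ by invariance. Letting $R\to\infty$
shows that it is at most $Ch$. Now apply Lemma~\ref{l:energy} again.
\end{proof}

\section{Construction of strong solutions}\label{s:strong}

\subsection{Proof of Theorem~\ref{strong}, case (i)}
We use the crossing of paths, which is the standard source of monotonicity in
planar percolation; compare the half-plane Busemann functions of \cite{ADH}.

For $p<0<q$, let $S^{p,q,s}(x,t)$ be the least action of a curve from $(p,s)$ to
$(x,t)$ that stays in $[p,q]$. Consider this function on $[p,q]\times[s+1,\infty)$
and extend it to the plane by nearest-point projection. It is a solution in every
$Q_R$ contained in the interior of this half-strip.

Let $p'\le p$, $q'\le q$, $s\le s'\le t-1$ and $p\le x<x'\le q'$. Take minimizers
$\gamma$ for $S^{p,q,s}(x,t)$ and $\gamma'$ for $S^{p',q',s'}(x',t)$. On $[s',t]$,
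replace $\gamma$ by $\max(\gamma,\gamma')$ and $\gamma'$ by
$\min(\gamma,\gamma')$. This preserves the sum of the actions, the initial points
and the constraints, and it exchanges the endpoints. Therefore
\[
  S^{p,q,s}(x',t)-S^{p,q,s}(x,t)\le S^{p',q',s'}(x',t)-S^{p',q',s'}(x,t).
\]
The increment is thus monotone in each of the three parameters, and the iterated
limit
\begin{equation}\label{iter}
  \Delta_U(x,x',t)=\lim_{p\to-\infty}\lim_{q\to\infty}\lim_{s\to-\infty}
  \bigl(S^{p,q,s}(x',t)-S^{p,q,s}(x,t)\bigr)
\end{equation}
exists in $[-\infty,\infty]$ for every $U$.

Enumerate the rational triples $(x,x',t)$. Choose successively $p_k\le-k$,
$q_k\ge k$ and $T_k\ge k|p_k|^\beta$ with the following property: for the first
$k$ triples and all $s\le-\sqrt{T_k}$, the arctangents of the increment of
$S^{p_k,q_k,s}$ and of $\Delta_U$ differ by at most $1/k$ in $L^1(\PP)$.

We check \eqref{drop} for $S^s_k=S^{p_k,q_k,s}$. By stationarity
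$\EE S_k^s(0,t)=m(t-s)$, where $-C\tau\le m(\tau)\le|p_k|^\beta$ for $\tau\ge1$.
In the average of $m(-s-R)-m(-s+R)$ over $s\in I_{T_k}$, everything cancels except
two intervals of length $2R$. Hence, for large $k$,
\[
  \int D_R\,d\mu_k\le\frac{2R\,(|p_k|^\beta+CT_k)}{T_k-2\sqrt{T_k}}
  \longrightarrow2CR .
\]

Let $\mu$ be the causal stationary solution given by Lemma~\ref{l:KB}. Approximate
$\arctan\Delta_U$ in $L^1(\PP)$ by continuous functions of $U$. This shows that
$\mu$-almost surely $S(x',t)-S(x,t)=\Delta_U(x,x',t)$ for all rational triples. So
$U$ determines the spatial increments of $S$. It then determines the time
increments as well, because
\[
  S(0,t)-S(0,s)=\min_y\bigl(S(y,s)-S(0,s)+A_{s,t}(y,0)\bigr).
\]
Hence $\mu$ is strong. \qed

\subsection{Proof of Theorem~\ref{strong}, cases (ii) and (iii)}
We average a stationary solution over the extra randomness and apply the
Lax--Ole\u{\i}nik operators to the average. The second step is the usual passage
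from a critical subsolution to a solution in weak KAM theory \cite{F}. The point
to prove is that the result is finite.

Assume (ii), and take $T=T_k\to\infty$ along which the averages in (ii) have a
positive limit. Extend $\gamma^0_{-T,0}$ by constants to $\rset$, and shift the
triple $(U,S^{-T},\gamma^0_{-T,0})$ by an independent time uniform in $I_T$. The
first two components then have the law $\mu_k$ used for Theorem~\ref{weak}. Record
the curve by its values at rational times in the compact space
$\rset^d\cup\{\infty\}$. A subsequence of these laws converges to a law $\nu$ of
triples $(U,S,\gamma)$. It is invariant under integer shifts, and its marginal
$\mu$ is a causal stationary solution with integrable $D_R$.

The event $\mathcal B=\{\gamma(0)\ne\infty\}$ has positive probability by (ii).
Use the Skorokhod representation and the proof of Lemma~\ref{l:closed}. They show
that if $\gamma$ is finite at one rational time, then it extends to a calibrated
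curve on all of $\rset$. So $\mathcal B$ is invariant. By Poincar\'e recurrence,
almost surely on $\mathcal B$ the points $\gamma(-j)$ are bounded along a sequence
of integers $j\to\infty$.

Define the \emph{flux} of a dominated function by
\[
  \Phi(S)=\lim_{t\to\infty}\bigl(S(0,-t)-S(0,0)\bigr)/t .
\]
It is shift-invariant. By the ergodic theorem it exists and is finite $\mu$-almost
surely. Let $S'$ be any function dominated for $U$ with finite flux. For bounded
$y$ we have $S'(0,-j+1)-K\le S'(y,-j)\le S'(0,-j-1)+K$, and the same holds for
$S$. So on $\mathcal B$, along the above sequence,
\begin{equation}\label{defect}
  0\le A_{-j,0}[\gamma]-S'(\gamma(0),0)+S'(\gamma(-j),-j)
  =\bigl(\Phi(S')-\Phi(S)\bigr)j+o(j).
\end{equation}
By ergodicity, the essential infimum $c$ of $\Phi$ under $\mu_U$ does not depend
on $U$. By \eqref{defect}, $\Phi(S)=c$ almost surely on $\mathcal B$. Hence
$\mu_U\{\Phi=c\}$ is a positive constant. Since $\Phi$ depends only on
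$S|_{t\le0}$, conditioning on $\Phi=c$ gives another causal stationary solution
$\mu'$.

Normalize $S(0,0)=0$ and put $\bar S=\int S\,\mu'_U(dS)$. By Lemma~\ref{l:lip},
$\sup_{Q_R}|S|$ is integrable, so $\bar S$ is finite and continuous. It is
dominated. As an element of $\cX$ it is a function of $U$ that commutes with
shifts, and its restriction to $t\le0$ is $\cF_0$-measurable. Its flux is $c$, by
the $L^1$ ergodic theorem.

Take $S'=\bar S$ in \eqref{defect}. The middle expression is the sum of $j$ terms
of a nonnegative stationary sequence, and it is $o(j)$ along a subsequence. By the
ergodic theorem all terms vanish. Thus $\gamma$ is calibrated for $\bar S$, almost
surely on $\mathcal B$.

For $s<t$ put $\bar S^s(x,t)=\min_y(\bar S(y,s)+A_{s,t}(y,x))$. The minimum is
attained, with $y$ locally bounded, because
\[
  \bar S(y,s)\ge\bar S(x,t+1)-\frac{|x-y|^\beta}{\beta(t-s+1)^{\beta-1}},\qquad
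  A_{s,t}(y,x)\ge\frac{|x-y|^\beta}{\beta(t-s)^{\beta-1}}-C(t-s).
\]
By domination, $\bar S^s\ge\bar S$, and $\bar S^s$ increases as $s$ decreases. If
$\bar S$ has a calibrated curve $\gamma$ on $\rset$, then for $s<t-1$
\[
  \bar S^s(x,t)\le\bar S(\gamma(t-1),t-1)+A_{t-1,t}(\gamma(t-1),x).
\]
So $S^*=\lim_{s\to-\infty}\bar S^s$ is locally bounded with positive probability,
and by ergodicity with probability one. By Lemmas \ref{l:lip} and~\ref{l:closed}
it is a global solution. By construction it is strong, causal and stationary.

In case (iii) all the functions above are periodic. Regard $\gamma$ as a curve on
$\rset^d/\zset^d$. Then $\mathcal B$ has probability one, and the same proof
applies. \qed

\section{Construction of a potential without strong solutions}\label{s:example}

From now on $\alpha=\beta=2$ and $d\ge2$. The potential $V$ will force every
one-sided minimizer through one of two opposite gates at each of a sequence of
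scales. Call its choice at the $n$th scale $X_n=\pm1$. The noise will determine
the products $X_nX_{n+1}$, while stationarity will force $X_n$ to vary more and
more slowly in time. This is the situation of Tsirelson's equation in discrete
time \cite{T,Y}, where the increments do not determine the solution. The use of
thin favourable channels to steer minimizers is borrowed from first-passage
percolation \cite{HM}.

\subsection{The potential}
For $n\ge0$ put
\[
  r_n=\exp(100^n),\qquad L_n=r_n^{10},\qquad
  \vartheta_n(r)=\frac\pi2\bigl(\log_{100}\log r-n\bigr).
\]
The angle $\vartheta_n$ equals $0$, $\pi/4$ and $\pi/2$ at $r_n$, $L_n$ and
$r_{n+1}$ respectively, and $L_{n+1}=L_n^{100}$. Let $\be_n$ be the first
coordinate vector if $n\equiv0,1\pmod4$, and the second one otherwise. The
\emph{gates} are the points $\pm r_n\be_n$. The $n$th \emph{layer} consists of the
following curves, where $r_n\le r\le r_{n+1}$:
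\begin{itemize}
\item for odd $n$, the four curves
$r(\pm\be_n\cos\vartheta_n(r)\pm\be_{n+1}\sin\vartheta_n(r))$;
\item for even $n$, the two segments $\pm r\be_n$, and all the curves
$r(\pm\be_n\cos\vartheta_n(r)+u\sin\vartheta_n(r))$ with $|u|=1$, $u\perp\be_n$.
\end{itemize}
An odd layer joins each of its inner gates to both outer gates. In an even layer
the curves of the second kind form a closed hypersurface surrounding the origin.

Let $\cN$ be the union of all layers and the segment $[-r_0\be_0,r_0\be_0]$. It is
invariant under a change of sign of either of the first two coordinates. Each
point of $\cN$ is joined to the origin by a \emph{track}, by which we mean a curve
$x(r)\in\cN$ with
\begin{equation}\label{track}
  |x(r)|=r,\qquad |x'(r)|^2\le1+\max(1,\log r)^{-2}.
\end{equation}

Let $\psi$ be the convolution of the indicator of $\{\dist(x,\cN)\ge1/2\}$ with a
radial mollifier supported in the ball of radius $1/4$. Then $\psi=0$ on $\cN$,
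and $\psi=1$ outside $\cN_1=\{\dist(x,\cN)\le1\}$. Fix a nonzero
$f\in C_c^\infty(1,2)$ with $0\le f\le1$. Fix also a smooth odd function $\chi$
with $|\chi|\le1$ and $\chi=1$ on $[1/2,\infty)$. With $\hat x=x/|x|$, define
\begin{gather*}
  \lambda(x)=\tfrac12\log(\mathrm e^2+|x|^2),\qquad
  V=-\lambda^{-1}-\lambda^{-3/2}\psi,\qquad F=\sum_{n\ge1}F_n,\\
  F_n(x)=L_n^{-1/4}f(|x|/L_n)\cdot
  \begin{cases}
    \chi(\hat x\cdot\be_n),& n\text{ even},\\
    \chi(\hat x\cdot\be_n)\,\chi(\hat x\cdot\be_{n+1}),& n\text{ odd}.
  \end{cases}
\end{gather*}

Write $U=V+H$, where $H=Fa+G$. Then
\begin{equation}\label{H}
  |H|\le\frac1{2\lambda},\qquad |H|\le K(1+|x|)^{-1/4},\qquad
  |\nabla H|\le K(1+|x|)^{-5/4}.
\end{equation}
In particular $-3<U\le-1/(2\lambda)$. For large $s$, with $\Lambda=\log s$,
\begin{align}
  -U(x,t)&\ge\Lambda^{-1}+\tfrac12\Lambda^{-3/2}\psi(x)-\Lambda^{-7/4}
  &&\text{if } |x|\le s\Lambda^2,\label{low}\\
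  -U(x,t)&\le\Lambda^{-1}+2\Lambda^{-3/2}\psi(x)+\Lambda^{-7/4}
  &&\text{if } |x|\ge s\Lambda^{-3}.\label{up}
\end{align}
Indeed, $\lambda=\Lambda+O(\log\Lambda)$ at both threshold radii. For
$|x|\ge s^{1/3}$ the term $H$ is negligible, and for $|x|\le s^{1/3}$ we have
$\lambda^{-1}-|H|\ge1/(2\lambda)\ge\Lambda^{-1}$.

We parametrize a curve that ends at time $t$ by the elapsed backward time $s\ge0$.
Its Lagrangian is then $\frac12|\dot\gamma(s)|^2-U(\gamma(s),t-s)$. Along a
minimizer $\ddot\gamma=-\nabla U$. So the energy
$\cE=\frac12|\dot\gamma|^2+V(\gamma)$ satisfies
$\dot\cE=-\nabla H\cdot\dot\gamma$, and
\begin{equation}\label{dE}
  \Bigl|\frac d{ds}\sqrt{\cE+3}\Bigr|\le|\nabla H(\gamma(s),t-s)| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{example}(a)]
Let $\gamma$ be a minimizer on $[0,T]$, $T\ge1$, with $\gamma(0)=x$ and
$\gamma(T)$ free. Comparison with the constant curve gives $|\gamma(T)-x|\le3T$.
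Let $s_*$ be the least $s\ge1$ with $|\gamma(s)-x|\le3s$. On $[1,s_*)$ we have
$|\gamma(s)|\ge3s-|x|$, so $\int_0^{s_*}|\nabla H|\,ds\le K(x)$ by \eqref{H}.
Comparison with a segment shows that $\cE\le8$ somewhere on $[0,s_*]$. Now
\eqref{dE} bounds $\cE(0)$.
\end{proof}

\subsection{Geometry of one-sided minimizers}
In this subsection and the next, a realization of $(a,G)$ and a time $t$ are
fixed. A \emph{ray} is a curve $\gamma\colon[0,\infty)\to\rset^d$, with
$\gamma(0)=0$, that minimizes the action between any two of its points. Constants
and error terms may depend on the ray. Put $w(s)=\gamma(s)/s$.

\begin{lm}\label{l:ray}
For every ray, $\cE(s)$ has a finite limit $c\ge0$. Put $v(s)=\sqrt{2c+2/\log s}$
and $\Lambda=\log s$. Then, as $s\to\infty$,
\begin{gather}
  |\dot\gamma(s)|\sim v(s),\qquad
  |w(s)|=v(s)\bigl(1+O(\Lambda^{-1/4})\bigr),\label{speed}\\
  \frac1s\int_0^s|\dot\gamma(\tau)-w(s)|^2\,d\tau=O(\Lambda^{-3/2}).
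  \label{straight}
\end{gather}
\end{lm}

The proof is given in the Appendix. The lemma implies that $\dot\gamma$ is bounded
and that
\begin{equation}\label{line}
  \max_{\tau\le s}|\gamma(\tau)-\tau w(s)|=o(|\gamma(s)|).
\end{equation}

\begin{lm}\label{l:stick}
The maximal time intervals that a ray spends outside $\cN_1$ are bounded, and such
an interval ending at $s$ has length $o(s)$. Consequently
$\dist(\gamma(s),\cN)=o(|\gamma(s)|)$.
\end{lm}

\begin{proof}
The ray is unbounded, so it meets every even layer. This proves the first
assertion. Let $|\gamma(s)-y|\le1$ with $y\in\cN$. Consider the curve that follows
a track from $0$ to $y$ during $[0,s-1]$, with radius growing linearly, and then
moves straight to $\gamma(s)$. By \eqref{speed}, it lies outside the ball of
radius $s\Lambda^{-3}$ after time $s\Lambda^{-2}$. By \eqref{track} and
\eqref{up}, its action is at most
\[
  \tfrac12s|w(s)|^2+s\Lambda^{-1}+O(s\Lambda^{-7/4}).
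\]
By \eqref{low}, the action of the ray on $[0,s]$ is at least
\[
  \tfrac12s|w(s)|^2+s\Lambda^{-1}-s\Lambda^{-7/4}
  +\tfrac12\Lambda^{-3/2}\int_0^s\psi(\gamma)\,d\tau .
\]
Hence $\int_0^s\psi(\gamma)\,d\tau=O(s\Lambda^{-1/4})$, which proves the second
assertion. The third follows from \eqref{speed}.
\end{proof}

Let $s_n$ be the first time at which $|\gamma|=r_n$, and let $X_n$ be the sign of
$\gamma(s_n)\cdot\be_n$. The sign of zero is taken to be $1$. Put $\zeta_n=X_n$
for even $n$, and $\zeta_n=X_nX_{n+1}$ for odd $n$.

\begin{lm}\label{l:gate}
For every ray and all large $n$:
\begin{itemize}
\item[(a)] at some time in $[0.9s_n,1.1s_n]$ the ray is within $O(\log^{3/2}r_n)$
of the gate $g=X_nr_n\be_n$;
\item[(b)] $X_n=X_{n+1}$ if $n$ is even;
\item[(c)] $F_n(\gamma(s))=\zeta_nL_n^{-1/4}f(|\gamma(s)|/L_n)$ for all $s$.
\end{itemize}
\end{lm}

\begin{proof}
The part of $\cN$ in $r_n<|x|<3r_n$ lies within $o(r_n)$ of the line $\rset\be_n$.
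Lemma~\ref{l:stick} at time $2s_n$, together with \eqref{line}, gives
\begin{equation}\label{aim}
  \gamma(s)=(s/s_n)\,g+o(r_n),\qquad 0\le s\le2s_n .
\end{equation}

(a) Let $\cN^-$ and $\cN^+$ be the parts of $\cN\cap\{|x-g|\le r_n/4\}$ with
$|x|\le r_n$ and $|x|\ge r_n$ respectively. For large $n$, any $z\in\cN^-$ is
joined to any $y\in\cN^+$ by a piece of a track passing through $g$. With
$\Lambda=\log r_n$, its length is at most $(1+O(\Lambda^{-2}))|y-z|$.

By \eqref{aim} and Lemma~\ref{l:stick}, during $[0.9s_n,1.1s_n]$ the ray comes
within distance $1$ of $\cN^-$, and later within distance $1$ of $\cN^+$. So this
interval contains times $s'\le s''$ such that $\gamma(s')$ and $\gamma(s'')$ are
within distance $1$ of points $z\in\cN^-$ and $y\in\cN^+$, and the ray is outside
$\cN_1$ in between. Put $\delta=s''-s'$ and
$D=|\gamma(s'')-\gamma(s')|=O(\delta)$.

If $\delta\ge3$, compare the ray with the curve that moves to $z$ in unit time,
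follows the track to $y$ at constant speed, and moves to $\gamma(s'')$ in unit
time. Inequalities \eqref{low} and \eqref{up} give
\[
  \frac{D^2}{2\delta}+\delta\bigl(\Lambda^{-1}+\tfrac12\Lambda^{-3/2}\bigr)
  \le\frac{D^2}{2\delta}+\delta\bigl(\Lambda^{-1}+O(\Lambda^{-7/4})\bigr)+O(1).
\]
So in all cases $\delta=O(\Lambda^{3/2})$. Hence
$|y-g|\le2|y-z|=O(\Lambda^{3/2})$.

(b), (c) By \eqref{speed}, $\vartheta_n(|\gamma(s)|)=\vartheta_n(s)+o(1)$ on
$[s_n,s_{n+1}]$. On this interval the direction $\hat\gamma(s)$ is therefore
within $o(1)$ of one of the directions that define the $n$th layer, taken at the
angle $\vartheta_n(s)$. This follows from Lemma~\ref{l:stick}, and near the
endpoints from \eqref{aim}.

We now use the continuity of $\hat\gamma$. While $\vartheta_n(s)\le\pi/3$, the
product $\hat\gamma\cdot\be_n$ stays away from zero, so its sign is $X_n$. Suppose
that $\vartheta_n(s)\ge\pi/6$. For odd $n$, the product $\hat\gamma\cdot\be_{n+1}$
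stays away from zero, so its sign is $X_{n+1}$. For even $n$, the two axial
directions are separated from all the others, so $\hat\gamma=X_{n+1}\be_n+o(1)$.
The two ranges of angles overlap, which proves (b). Whenever
$L_n\le|\gamma(s)|\le2L_n$, we have $\vartheta_n(s)=\pi/4+o(1)$. Since
$\cos(\pi/4)>1/2$, this proves (c).
\end{proof}

\subsection{The contribution of the noise}
For a ray $\gamma$ and any $t'\in\rset$, put
\[
  Z_n(t')=\int_0^\infty F_n(\gamma(s))\,a(t'-s)\,ds .
\]
Thus $-Z_n(t')$ is the contribution of $F_na$ to the action of the same curve,
shifted so as to end at time $t'$. Put $\ell_n=L_n/v(L_n)$ and
$m_n=L_n^{-1/4}\ell_n^{1/2}$, and define
\begin{gather*}
  W_n(t')=\ell_n^{-1/2}\int_0^\infty f(s/\ell_n)\,a(t'-s)\,ds,\\
  B_n(t')^2=\int_0^3\Bigl(\ell_n^{-1/2}\int_0^{\ell_nu}a(t'-s)\,ds\Bigr)^2du,
  \qquad B_n\ge0 .
\end{gather*}
These four quantities depend on the ray only through $c$. We have
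$L_n/K\le\ell_n\le L_n\log^{1/2}L_n$ and $m_n\ge L_n^{1/4}/K$.

\begin{lm}\label{l:Z}
For all $n\ge1$ and all $t',t''$,
\begin{equation}\label{Zrough}
  |Z_n(t')|\le KL_n,\qquad |Z_n(t')-Z_n(t'')|\le KL_n^{-1/5}|t'-t''| .
\end{equation}
For large $n$ and all $t'$,
\begin{equation}\label{Zfine}
  |Z_n(t')/m_n-\zeta_nW_n(t')|\le K3^{-n}B_n(t').
\end{equation}
For large odd $n$ we also have $Z_n(t)\ge-KL_{n-1}$.
\end{lm}

\begin{proof}
By \eqref{speed}, for large $n$ the function $F_n(\gamma(s))$ vanishes for
$s\ge3\ell_n$. It is bounded by $L_n^{-1/4}$, and its total variation is
$O(\ell_nL_n^{-5/4})$. This gives \eqref{Zrough}.

Put $\Gamma(u)=\gamma(\ell_nu)/L_n$. By Lemma~\ref{l:ray} with $s=3\ell_n$, the
derivative $\Gamma'$ differs from a constant unit vector by
$O(\log^{-1/4}L_n)=O(3^{-n})$ in $L^2(0,3)$. The map $x\mapsto f(|x|)$ is smooth.
So the derivative of $f(|\Gamma(u)|)-f(u)$ is $O(3^{-n})$ in $L^2(0,3)$.
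Lemma~\ref{l:gate}(c), integration by parts and the Cauchy--Schwarz inequality now
give \eqref{Zfine}.

Let $n$ be odd. The reflection in the hyperplane $\be_n^\perp$ fixes the origin
and the gates $\pm r_{n+1}\be_{n+1}$. It preserves $V$ and changes the sign of
$F_n$. Reflect the ray up to the time at which it passes near the $(n+1)$st gate,
as in Lemma~\ref{l:gate}(a). Restore the endpoint by a linear correction during
the last unit of time, at a cost $O(\log^3r_{n+1})$. The terms $F_k$ with $k<n$
change the action by $O(L_{n-1})$. The term $G$ changes it by $O(1)$, because
$\int_0^\infty(1+|\gamma|)^{-2}ds<\infty$. The total change is
$2Z_n(t)+O(L_{n-1})$, and it is nonnegative by minimality.
\end{proof}

\begin{lm}\label{l:shift}
Suppose that the ray is calibrated for a global solution $S$, and put
$\phi(\cdot)=S(0,\cdot)$. Then for all $t'$
\begin{equation}\label{shift}
  \phi(t')-\phi(t)+c\,(t'-t)\le\sum_{n\ge1}\bigl(Z_n(t)-Z_n(t')\bigr)+K .
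\end{equation}
\end{lm}

\begin{proof}
Let $h=t'-t$ and $T=s_k$, with $k$ large. Start backward from $(0,t')$. Follow
$\gamma|_{[0,T]}$, and then traverse $\gamma|_{[T,2T]}$ with time rescaled by the
factor $1+h/T$. This curve reaches the point $(\gamma(2T),t-2T)$ of the calibrated
ray. So $\phi(t')-\phi(t)$ is at most the difference between its action and that
of $\gamma|_{[0,2T]}$.

The term $Fa$ contributes $\sum_{n<k}(Z_n(t)-Z_n(t'))$ to this difference, since
$F(\gamma)=0$ on $[T,2T]$. The term $G$ contributes at most a constant independent
of $h$. The remaining terms contribute
$-\frac hT\int_T^{2T}\cE\,ds+O(h^2/T)$, which tends to $-ch$ as $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{example}(b) and (c)}
Suppose that a strong stationary solution $S$ exists. We work on the path space of
$(a,G)$. Its shift flow is mixing, because the range of dependence is finite.

By the proof of Lemma~\ref{l:closed}, the calibrated rays ending at $(0,0)$ form a
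nonempty compact set that depends upper semicontinuously on $(U,S)$. Choose one by
a Borel rule, using the Kuratowski--Ryll-Nardzewski selection theorem. Applying
the rule to $(\theta^tU,\theta^tS)$ gives a ray ending at $(0,t)$, with signs
$X_n(t)$. For each $t$, almost surely $X_n(t)=X_n(0)\circ\theta^t$.

\smallskip\emph{Step 1: the energy is nonrandom.}
The increments $\phi(j+1)-\phi(j)$ are stationary, ergodic and bounded above. So
$\phi(j)/j$ has the same nonrandom limit in $[-\infty,\infty)$ as $j\to+\infty$
and as $j\to-\infty$. By \eqref{Zrough} and dominated convergence, the right-hand
side of \eqref{shift} is $o(|t'|)$. Letting $t'\to+\infty$ shows that the limit is
at most $-c$. Letting $t'\to-\infty$ shows that it is at least $-c$. Thus all the
chosen rays have the same nonrandom $c$. In particular $\ell_n$ and $m_n$ are
nonrandom, and $W_n$ and $B_n$ are stationary processes.

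If $|t'-t|\le L_n^2$, then by \eqref{Zrough} the terms of \eqref{shift} other than
the $n$th add up to $O(L_{n-1})$. This is $o(2^{-n}m_n)$. So Lemmas
\ref{l:gate}--\ref{l:shift} show that the following statements hold for all $n$
from some least integer $M(t)$ on. For odd $n$,
\begin{equation}\label{odd}
  X_n(t)X_{n+1}(t)\,W_n(t)\ge-2^{-n}\bigl(1+B_n(t)\bigr).
\end{equation}
For even $n$ we have $X_n(t)=X_{n+1}(t)$, and for $|t'-t|\le L_n^2$
\begin{multline}\label{even}
  m_n^{-1}\bigl(\phi(t')-\phi(t)+c\,(t'-t)\bigr)\\
  \le X_n(t)\bigl(W_n(t)-W_n(t')\bigr)+2^{-n}\bigl(1+B_n(t)+B_n(t')\bigr).
\end{multline}
The process $M(t)$ is stationary and almost surely finite. From here on, constants
are nonrandom.

\smallskip\emph{Step 2: the noise determines the products.}
The covariance of $a$ is bounded and supported in $[-1,1]$. Hence
\begin{equation}\label{L2}
  \EE B_n(t)^2\le K,\qquad \EE\bigl(W_n(t)-W_n(0)\bigr)^2\le Kt^2\ell_n^{-2},
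\end{equation}
and $\EE W_n(t)^2\to\sigma^2\int f^2>0$. We use the Berry--Esseen theorem for
centred $1$-dependent variables $\eta_i$ whose sum has variance one
\cite[Theorem~2.6]{ChS}. It states that the distribution function of the sum
differs from the standard normal one by at most an absolute constant times
$\sum\EE|\eta_i|^3$. Splitting the integral $W_n(t)$ into unit intervals, we find
that its distribution function is within $K\ell_n^{-1/2}$ of the centred normal
one with the same variance. In particular
\begin{equation}\label{small}
  \PP\{|W_n(t)|\le n^{-2}\}+\PP\{B_n(t)>n\}\le Kn^{-2}.
\end{equation}

Let $\xi_n(t)$ be the sign of $W_n(t)$ for odd $n$, and let $\xi_n(t)=1$ for even
$n$. By \eqref{odd}, \eqref{small} and the Borel--Cantelli lemma,
\begin{equation}\label{prod}
  p_n\equiv\PP\{X_k(t)X_{k+1}(t)\ne\xi_k(t)\text{ for some }k\ge n\}
  \longrightarrow0 .
\end{equation}
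This probability does not depend on $t$. By \eqref{L2} and \eqref{small},
\begin{equation}\label{slow}
  \PP\{\xi_n(t)\ne\xi_n(0)\}\le K\bigl(n^{-2}+n^4t^2\ell_n^{-2}\bigr).
\end{equation}

\smallskip\emph{Step 3: rays ending at different times eventually use the same
gates.}
We claim that for each $t_0$, almost surely,
\begin{equation}\label{same}
  X_n(t_0)=X_n(0)\quad\text{for all large $n$.}
\end{equation}
By \eqref{prod} and \eqref{slow}, the product $X_n(t_0)X_n(0)$ is almost surely
eventually constant. So if the claim fails, then for some $m$ the event
\[
  \mathcal A=\{M(0)\le m,\ M(t_0)\le m,\ X_n(t_0)=-X_n(0)\text{ for all }n\ge m\}
\]
has positive probability. Put $h_n=10\ell_n$. By mixing, the probability of
$\mathcal A_n=\mathcal A\cap\theta^{-h_n}\mathcal A$ tends to
$\PP(\mathcal A)^2>0$.

Let $n$ be large and even, and let $t\in\{0,t_0\}$ and $t'\in\{h_n,h_n+t_0\}$. On
$\mathcal A_n$, add \eqref{even} to the same inequality with $t$ and $t'$
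exchanged. The left-hand sides cancel. Using \eqref{L2}, we obtain
\[
  \bigl(X_n(t)-X_n(t')\bigr)\bigl(W_n(0)-W_n(h_n)\bigr)\ge-\varepsilon_n
\]
for all four pairs $(t,t')$, where $\varepsilon_n\to0$ in probability. On
$\mathcal A_n$ the first factor takes both values $2$ and $-2$. Hence
$|W_n(0)-W_n(h_n)|\le\varepsilon_n/2$ on $\mathcal A_n$. But $W_n(0)$ and
$W_n(h_n)$ are independent, so their difference converges in law to a
nondegenerate normal variable. Therefore $\PP(\mathcal A_n)\to0$ along even $n$.
This contradiction proves \eqref{same}.

\smallskip\emph{Step 4: the signs cannot be functions of the noise.}
By \eqref{same} with $t_0=h_n$, and by \eqref{prod} and \eqref{slow},
\begin{equation}\label{agree}
  \PP\{X_{n+1}(h_n)\ne X_{n+1}(0)\}
  \le2p_{n+1}+K\sum_{k>n}\bigl(k^{-2}+k^4h_n^2\ell_k^{-2}\bigr)\longrightarrow0 .
\end{equation}
Given $\varepsilon>0$, choose $m$ with $p_m<\varepsilon$. Since the solution is
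strong, $X_m(0)$ is a function of $(a,G)$. So there is a variable $Y=\pm1$ that
depends on $(a,G)$ only over a bounded time interval and satisfies
$\PP\{Y\ne X_m(0)\}<\varepsilon$. Put
\[
  Y_n=Y\,\xi_m(0)\cdots\xi_n(0).
\]
Then $\PP\{Y_n\ne X_{n+1}(0)\}<2\varepsilon$. For large $n$, the variable $Y_n$
depends only on the time interval $[-2\ell_n,\ell_n]$. It is therefore independent
of $Y_n\circ\theta^{h_n}$, and \eqref{agree} gives
\[
  (\EE Y_n)^2=\EE\bigl(Y_n\cdot Y_n\circ\theta^{h_n}\bigr)\ge1-8\varepsilon-o(1).
\]
As $\varepsilon$ is arbitrary, $|\EE X_n(0)|\to1$. By \eqref{prod} it follows that
$|\EE\xi_n(0)|\to1$. On the other hand, the normal approximation gives
$\EE\xi_n(0)\to0$ along odd $n$. This contradiction proves (b).

To prove (c), extend each solution by $S_0$ to times before $s$, and suppose that
these functions converge in probability as $s\to-\infty$. The limit is a function
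of $U$. It is a global solution by Lemma~\ref{l:closed}. It commutes with each
shift almost surely, since a shift only changes the initial time. So it is a
strong stationary solution, which is impossible by (b). \qed

\section{Conclusion}\label{s:end}

For bounded stationary potentials, the growth of velocities found in \cite{KKS}
never prevents the existence of global solutions. A different obstruction,
possible only for $d\ge2$, can prevent the forcing from selecting one.

Condition (ii) of Theorem~\ref{strong} is easy to check when the potential has a
favourable site. Suppose that almost surely $U\le u$ outside a fixed ball, and
that $\EE\int_0^1U(x_0,t)\,dt>u$ for some $x_0$. Comparison with a curve resting
at $x_0$ then shows that minimizers spend a positive mean fraction of time in the
ball. We also note that formula \eqref{iter} commutes with spatial translations.
So for spatially homogeneous potentials on the line, the strong solution
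constructed here is stationary in space as well.

The potential of Theorem~\ref{example} is not spatially homogeneous, and it does
not contradict the conjecture of \cite{BK}. It shows that a proof of strong
existence for $d\ge2$ must use more than independence in time and bounds on
velocities. We do not know whether the example persists with positive viscosity.
White-in-time forcing does not satisfy \eqref{bound} and is not treated here.

\appendix

\section{Proof of Lemma~\ref{l:ray}}

The difficulty is that the limiting energy may be zero, so that a ray might return
to the origin again and again.

\smallskip\emph{Straightness.}
We begin with the comparison that underlies the logarithmic bound of \cite{KKS}.
Replacing $\gamma|_{[0,s]}$ by a segment gives
$\int_0^s|\dot\gamma-w(s)|^2d\tau\le6s$. Hence $|w(s')-w(s)|\le K$ for
$s/2\le s'\le s$, and so $|\gamma(s)|=O(s\log s)$. In particular \eqref{low}
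applies along $\gamma|_{[0,s]}$ for large $s$.

Take a unit vector $u\perp w(s)$, and compare $\gamma|_{[0,s]}$ with the curve
\[
  \tau\mapsto\tau w(s)+u\min(\tau,s-\tau)/\Lambda .
\]
This curve spends time at most $2s\Lambda^{-2}$ in the ball of radius
$s\Lambda^{-3}$. So \eqref{up} gives
\begin{equation}\label{A1}
  \int_0^s\Bigl(\tfrac12|\dot\gamma-w(s)|^2-U\Bigr)d\tau
  \le s\bigl(\Lambda^{-1}+O(\Lambda^{-3/2})\bigr).
\end{equation}
Together with \eqref{low}, this proves \eqref{straight}.

\smallskip\emph{Escape.}
We show that
\begin{equation}\label{escape}
  |\gamma(s)|>s^{0.9}\quad\text{for all large $s$.}
\end{equation}
By \eqref{A1}, $-U\le(1+o(1))/\Lambda$ at some point of $\gamma|_{[0,s]}$. By
\eqref{H}, at this point $\lambda\ge\Lambda/3$ and $H=o(1/\Lambda)$. Thus the
running maximum of $V(\gamma)$ is at least $-(1+o(1))/\log s$. It is also
negative. So there are arbitrarily large $T$ with
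\[
  V^*\equiv V(\gamma(T))=\max_{[0,T]}V(\gamma)\ge-\frac{1+o(1)}{\log T}.
\]
For these $T$ we have $|\gamma(T)|\ge T^{1-o(1)}$. Let $s_*<T$ be the last time in
$[0,T]$ with $|\gamma(s)|\le s^{0.9}$. If \eqref{escape} fails, then
$s_*\to\infty$ as $T\to\infty$. We exclude this in two cases.

Suppose first that $s_*\le T^{0.98}$. On $[s_*,T]$ we have
$|\nabla H|\le Ks^{-9/8}$, so $\cE(s)\ge V^*-Ks^{-1/8}$ by \eqref{dE}. On
$[s_*,2s_*]$ we have $-V(\gamma)\ge(1-o(1))/\log s_*$, and therefore
\[
  \tfrac12|\dot\gamma|^2=\cE-V(\gamma)\ge\frac{0.02-o(1)}{\log s_*}.
\]
By \eqref{straight} with $s=2s_*$, it follows that
$|w(2s_*)|\ge0.1\log^{-1/2}s_*$ and $|w(s_*)-w(2s_*)|=O(\log^{-3/4}s_*)$. This
contradicts $|w(s_*)|\le s_*^{-0.1}$.

Suppose now that $s_*>T^{0.98}$. Compare $\gamma|_{[0,T]}$ with the following
curve. It moves straight from $0$ to $\gamma(s_*)$ in time $T^{0.9}$, then
traverses $\gamma|_{[s_*,T]}$ at the original speed, and then rests at $\gamma(T)$
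for the remaining time $s_*-T^{0.9}$. At all points of $\gamma([s_*,T])$ and at
all times, $|H|\le T^{-1/5}$. So minimality gives
\begin{equation}\label{A2}
  \int_0^{s_*}\Bigl(\tfrac12|\dot\gamma|^2+V^*-U\Bigr)ds\le KT^{0.9}.
\end{equation}
Where $|\gamma|\ge T^{0.99}$, we have $V^*-U\ge-|H|\ge-T^{-1/5}$. Where
$|\gamma|\le T^{0.99}$, inequality \eqref{low} gives $V^*-U\ge0.01/\log T$. Hence
$\int_0^{s_*}|\dot\gamma|^2ds\le KT^{0.9}$, and so $|\gamma|\le KT^{0.95}$ on
$[0,s_*]$. The second lower bound therefore holds on the whole of $[0,s_*]$. Now
\eqref{A2} yields $s_*\le KT^{0.9}\log T$, a contradiction. This proves
\eqref{escape}.

\smallskip\emph{Speed.}
By \eqref{escape}, \eqref{H} and \eqref{dE}, we have $\cE(s)=c+O(s^{-1/8})$ with a
finite $c$. Since $\cE\ge V(\gamma)\to0$, we have $c\ge0$. On $[s/2,s]$,
\[
  |\dot\gamma|^2=2c+2/\lambda(\gamma)+O(\Lambda^{-3/2})\ge\Lambda^{-1}.
\]
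By \eqref{straight}, $|w(s)|\ge\frac12\Lambda^{-1/2}$ for all large $s$. Hence
$\lambda(\gamma)=\Lambda+O(\log\Lambda)$ and
$|\dot\gamma|^2=v(s)^2+O(\Lambda^{-3/2})$ on $[s/2,s]$. Using \eqref{straight}
once more, we get $|w(s)|=v(s)+O(\Lambda^{-3/4})$. Since $v(s)\ge\Lambda^{-1/2}$,
this proves \eqref{speed}. \qed

\end{document}
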